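# Short Proofs for the Complexity of Strong and Semi-Strong JR Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong and Semi-Strong Justified Representation (SJR and SSJR) cannot always be satisfied, which leads to the problem of satisfying them for as many groups as possible. Chingoma, Grossi, Lindeboom and Maly recently showed that both maximization problems are hard in general and tractable on the Candidate Interval and Voter Interval domains. We reprove their hardness results with one construction, and replace their four interval algorithms by one dynamic program. For SSJR, a direct reduction from Set Cover rules out polynomial-time approximation ratio $(n+m)^{-(1-\varepsilon)}$ for every fixed $\varepsilon\in(0,1)$ unless P = NP, where $n$ and $m$ are the numbers of voters and candidates. The earlier bounds were weaker, and those beyond $1-1/\mathrm e$ needed the Small Set Expansion Hypothesis or the Exponential Time Hypothesis. For SJR, the same construction recovers the threshold $1-1/\mathrm e$ (unless P = NP) from Feige's theorem on maximum coverage.

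## 1 Introduction

A committee that is meant to reflect the range of opinions in an electorate should speak for many different groups of voters. In approval-based committee voting, two axioms of Aziz et al. (2017) make this demand for every sufficiently large group that agrees on a candidate. Strong Justified Representation (SJR) asks for one committee member whom the whole group approves. Semi-Strong Justified Representation (SSJR) asks that each voter in the group approve some committee member. As neither demand can always be met, Chingoma et al. (2026) score a committee by the number of large supporter groups for which it meets the demand. This paper gives a simpler proof of their main result, which describes how hard these two scores are to maximize.

**(S)SJR maximization: state of the art.** Brill et al. (2025) gave a short proof that deciding whether an SSJR committee exists is NP-hard, which already makes exact SSJR maximization hard. Chingoma et al. (2026) showed that both threshold problems are NP-complete, and that $1-1/\mathrm e$ is the best polynomial-time ratio for SJR unless P = NP. These proofs use a reduction from the Chamberlin-Courant problem, an exchange argument and an amplification step.

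For SSJR they add a second reduction, from Densest $k$-Subgraph. Through the work of Raghavendra and Steurer (2010), it excludes constant ratios under the Small Set Expansion Hypothesis (SSEH). Through the theorem of Manurangsi (2017), it excludes ratio $m^{-1/(\log\log m)^c}$, for some $c>0$, under the Exponential Time Hypothesis (ETH). On the Candidate Interval (CI) and Voter Interval (VI) domains they give a separate polynomial-time algorithm for each score and each domain. Two of these four rest on earlier algorithms for interval hitting and skyline selection.

**Our contribution.** First, we derive all these lower bounds from one construction and one counting lemma. For SSJR this removes Densest $k$-Subgraph, SSEH and ETH from the proof. Only the NP-hardness of Set Cover is used, and the resulting bound has the best possible exponent in $m$.

Second, we treat the four interval problems together. After one sorting step, whether a group is represented depends only on two neighbouring committee members, so each problem asks for a heaviest path.

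| Statement | Chingoma et al. | Here | External result used here |
|---|---|---|---|
| NP-completeness | Theorems 16, 17 | Theorem 7 | Set Cover is NP-hard |
| Hardness above $1-1/\mathrm e$ | Theorem 19 | Theorem 8 | Feige's theorem |
| Greedy ratio for SJR | Theorem 20 | Theorem 9 | none |
| Inapproximability of SSJR | Theorem 21 | Theorem 10, Corollary 11 | Set Cover is NP-hard |
| Algorithms on CI and VI | Theorem 23 | Theorem 14 | finding a CI or VI order |

Their other results, such as those on Distinctive Representation and the Cohesive Nash Rule, are not treated here.

Several ingredients are borrowed. Voters who approve everything, candidates that stand for single elements, and parallel candidates with their own voters all occur in the reductions of Chingoma et al. Counting between consecutive committee members is their method for SSJR on CI. Attaching a large reward to a complete set cover is a familiar way to create a gap, used for instance by Kempe, Kleinberg and Tardos (2003) for influence maximization. Our sorting lemma adapts Proposition 4.3 of Dong et al. (2025), who trace the idea to Elkind et al. (2024). The greedy analysis is the classical one (Nemhauser, Wolsey and Fisher 1978), included for completeness.

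## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$. An *instance* has $n\ge1$ voters, a set $C$ of $m$ candidates and a committee size $k\in[m]$. Each voter approves some candidates, and $N_c$ denotes the set of supporters of $c$. A *committee* is a set of $k$ candidates. A candidate $c$ is *cohesive* if $|N_c|\ge n/k$.

**Definition 1 (Scores; Chingoma et al. 2026).** A set $W\subseteq C$

- *SJR-covers* a candidate $d$ if $N_d\subseteq N_w$ for some $w\in W$;
- *SSJR-covers* $d$ if $N_d\subseteq\bigcup_{w\in W}N_w$.

We write $\mathrm{sjr}(W)$ and $\mathrm{ssjr}(W)$ for the numbers of cohesive candidates covered in these two senses.

Both scores are monotone in $W$ and computable in polynomial time, and $\mathrm{sjr}(W)\le\mathrm{ssjr}(W)$. Chingoma et al. divide them by the number of cohesive candidates, when there are any. This changes neither the optimal committees nor the approximation ratios.

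**Definition 2 (Problems).** *(S)SJR maximization* asks for a committee with the largest score, denoted OPT. The *(S)SJR decision problem* asks whether $\mathrm{OPT}\ge t$ for a given integer $t$. An algorithm is *$\alpha$-approximate* if it always returns a committee with score at least $\alpha\cdot\mathrm{OPT}$, where $\alpha$ may depend on the instance.

A *set system* $(U,\mathcal F,k)$ consists of a set $U$ of $u$ elements, a family $\mathcal F$ of $f$ nonempty subsets of $U$, and an integer $k$. Set Cover asks whether at most $k$ members of $\mathcal F$ cover $U$. Max $k$-Coverage asks for at most $k$ members with the largest union. We assume $2\le k\le f$, since both problems are easy otherwise.

**Theorem 3 (Karp 1972).** *Set Cover is NP-complete.*

**Theorem 4 (Feige 1998).** *Unless P = NP, Max $k$-Coverage has no polynomial-time $\alpha$-approximate algorithm for any constant $\alpha>1-1/\mathrm e$.*

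## 3 Hardness and optimization

In this section we build an election from $T$ copies of a set system. A set can be elected in all copies at once. Each copy also has candidates of its own, which record whether certain parts of $U$ have been covered. Proofs are in Appendix A.

**Definition 5 (Block instance).** Let $(U,\mathcal F,k)$ be a set system, $\mathcal P$ a partition of $U$ into nonempty *blocks*, and $T\ge1$ an integer. The instance $I(\mathcal P,T)$ has committee size $k$. Its ordinary voters are the pairs in $U\times[T]$, and its candidates are

- a *set candidate* $c_S$ for each $S\in\mathcal F$, whose ordinary supporters are $S\times[T]$;
- a *block candidate* $d_{B,j}$ for each $B\in\mathcal P$ and $j\in[T]$, whose ordinary supporters are $B\times\{j\}$.

In addition, there are $uT$ *universal* voters, who approve every candidate.

Thus $n=2uT$ and $m=f+|\mathcal P|T$. Half of the voters are universal and $k\ge2$, so every candidate is cohesive. For a committee $W$, put
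$$X(W)=\bigcup_{c_S\in W}S,\qquad b(W)=|\{B\in\mathcal P: B\subseteq X(W)\}|.$$

**Lemma 6.** *Every committee $W$ of $I(\mathcal P,T)$ satisfies*
$$T\,b(W)\le \mathrm{ssjr}(W)\le T\,b(W)+2f.$$
*If all blocks are singletons, the same bounds hold for $\mathrm{sjr}(W)$.*

The error $2f$ does not depend on $T$. We apply the lemma to the finest and the coarsest partition. With singleton blocks we have $b(W)=|X(W)|$, so both scores measure ordinary coverage.

**Theorem 7.** *The SJR and SSJR decision problems are both NP-complete.*

**Theorem 8.** *Unless P = NP, neither maximization problem has a polynomial-time $\alpha$-approximate algorithm for a constant $\alpha>1-1/\mathrm e$.*

This is our only use of Theorem 4, on which the original proof also relies. For SSJR it is made unnecessary by Corollary 11 below. For SJR the statement is equivalent to Theorem 4, because SJR maximization is itself a case of Max $k$-Coverage: associate with each candidate the set of cohesive candidates it SJR-covers. This view also explains the matching algorithm.

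**Theorem 9.** *Starting from the empty set, add $k$ times an unelected candidate that increases $\mathrm{sjr}$ the most. This takes polynomial time and is $(1-1/\mathrm e)$-approximate for SJR maximization.*

Now let $U$ be the only block. If a set cover of size $k$ exists, some committee has SSJR score at least $T$. Otherwise every committee has score at most $2f$. Since $T$ can be any polynomial, the gap is almost as large as the number of voters and candidates.

**Theorem 10.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm is $(n+m)^{-(1-\varepsilon)}$-approximate for SSJR maximization. In particular, none is $m^{-(1-\varepsilon)}$-approximate or $n^{-(1-\varepsilon)}$-approximate.*

The exponent in $m$ is optimal: electing any cohesive candidate, if one exists, is $1/m$-approximate.

**Corollary 11.** *Fix $\alpha\in(0,1]$ and $c>0$. Unless P = NP, no polynomial-time algorithm for SSJR maximization has ratio $\alpha$, $m^{-1/(\log\log m)^c}$ or $n^{-1/(\log\log n)^c}$.*

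ETH implies P $\ne$ NP, as does SSEH when taken as an intractability assumption. Corollary 11 therefore contains both parts of Theorem 21 of Chingoma et al.

## 4 (S)SJR on restricted domains

An instance is CI if the candidates can be ordered so that every ballot is consecutive. It is VI if the voters can be ordered so that every supporter set is consecutive. Such an order can be found in polynomial time whenever it exists (Elkind and Lackner 2015). We handle both domains through a common generalization. Proofs are in Appendix B.

**Definition 12 (Interval representation; Godziszewski et al. 2021).** An *interval representation* assigns a nonempty closed interval $J_z=[\ell_z,r_z]$ to each voter and each candidate $z$, so that voter $v$ approves candidate $c$ exactly when $J_v\cap J_c\neq\emptyset$.

For a CI instance, place the candidates at the points $1,\dots,m$ in order. Give each voter the interval spanned by their ballot, or the point $0$ if the ballot is empty. For a VI instance, exchange the roles of voters and candidates.

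Call $c$ *undominated* if no candidate $x$ has $N_c\subsetneq N_x$. Dong et al. (2025) show that deleting the dominated candidates from an instance with an interval representation leaves a CI instance. We cannot delete them, since they count towards the score, so we use a version that keeps them in the order.

**Lemma 13.** *Given an interval representation, number the candidates $1,\dots,m$ so that $\ell_1\le\dots\le\ell_m$. If $x\le c\le y$ and $c$ is undominated, then $N_x\cap N_y\subseteq N_c$.*

Consequently, a set of undominated candidates covers a cohesive candidate $d$ exactly when its nearest members on the two sides of $d$ do. This holds for both kinds of covering, so one algorithm suffices.

**Theorem 14.** *Given an interval representation, SJR and SSJR maximization can each be solved with $O(m^3n)$ operations. In particular, both are solvable in polynomial time on the CI and VI domains.*

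## 5 Conclusions

The difference between the two scores comes from the fact that several committee members can jointly SSJR-cover a candidate. One candidate can therefore test an entire set cover, and copying that test makes approximation hard. On interval domains, the two neighbouring members of a suitably chosen committee decide whether a candidate is covered, and both scores become easy to maximize. Our SSJR reduction uses large ballots, so a natural next question is which ratios are possible when every voter approves few candidates.

## A Supplementary material to Section 3

**Lemma 6.** *Every committee $W$ of $I(\mathcal P,T)$ satisfies $T\,b(W)\le \mathrm{ssjr}(W)\le T\,b(W)+2f$. If all blocks are singletons, the same bounds hold for $\mathrm{sjr}(W)$.*

*Proof.* Universal voters approve every member of $W$, so only ordinary voters matter for covering.

If $B\subseteq X(W)$, all $T$ candidates $d_{B,j}$ are SSJR-covered. If $B$ is also a singleton, it lies in a single elected set, so they are SJR-covered. This gives the lower bounds.

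If $B\not\subseteq X(W)$, choose $x\in B\setminus X(W)$. Voter $(x,j)$ approves no elected set candidate, and no block candidate except $d_{B,j}$. Hence $d_{B,j}$ is covered only if it is elected. So, beyond the $T\,b(W)$ candidates already counted, $W$ covers at most $k\le f$ block candidates and at most $f$ set candidates. ∎

**Theorem 7.** *The SJR and SSJR decision problems are both NP-complete.*

*Proof.* A committee is a certificate, so both problems are in NP. Given a Set Cover instance, take singleton blocks, $T=2f+1$ and $t=Tu$. If $k$ sets cover $U$, electing them makes both scores at least $t$ by Lemma 6. Otherwise both scores are at most $T(u-1)+2f<t$ for every committee. ∎

**Theorem 8.** *Unless P = NP, neither maximization problem has a polynomial-time $\alpha$-approximate algorithm for a constant $\alpha>1-1/\mathrm e$.*

*Proof.* Suppose there is such an algorithm, and fix a rational $\delta>0$ with $\alpha-\delta>1-1/\mathrm e$. Given a Max $k$-Coverage instance with optimum $z\ge1$, take singleton blocks and $T=\lceil 2f/\delta\rceil$. By Lemma 6, $\mathrm{OPT}\ge Tz$, and the returned committee $W$ satisfies $T|X(W)|+2f\ge\alpha Tz$. Thus the at most $k$ elected sets cover
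$$|X(W)|\ge\alpha z-\delta\ge(\alpha-\delta)z$$
elements. By Theorem 4, P = NP. ∎

**Theorem 9.** *The greedy algorithm takes polynomial time and is $(1-1/\mathrm e)$-approximate for SJR maximization.*

*Proof.* The algorithm evaluates the score $O(km)$ times. Let $s_i$ be the score after $i<k$ rounds. An optimal committee SJR-covers at least $\mathrm{OPT}-s_i$ cohesive candidates that are still uncovered. Each is covered by a single one of its $k$ members, so some member would add at least $(\mathrm{OPT}-s_i)/k$. Hence $\mathrm{OPT}-s_{i+1}\le(1-1/k)(\mathrm{OPT}-s_i)$, and
$$\mathrm{OPT}-s_k\le(1-1/k)^k\,\mathrm{OPT}\le\mathrm{OPT}/\mathrm e. \qquad ∎$$

**Theorem 10.** *Fix $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm is $(n+m)^{-(1-\varepsilon)}$-approximate for SSJR maximization. In particular, none is $m^{-(1-\varepsilon)}$-approximate or $n^{-(1-\varepsilon)}$-approximate.*

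*Proof.* Given a Set Cover instance, put $L=2uf$, $q=\lceil3/\varepsilon\rceil$ and $T=L^{q-1}$. Since $2\le f\le T$, the instance $I(\{U\},T)$ has
$$n+m=2uT+T+f\le4uT\le L^q,$$
so it can be built in polynomial time.

If no $k$ sets cover $U$, then $b(W)=0$ for every committee $W$, and Lemma 6 gives $\mathrm{ssjr}(W)\le2f$. If some $k$ sets cover $U$, the lemma gives $\mathrm{OPT}\ge T$. An $(n+m)^{-(1-\varepsilon)}$-approximate algorithm then returns a committee with score at least
$$L^{q-1}\,L^{-q(1-\varepsilon)}=L^{q\varepsilon-1}\ge L^2>2f.$$
Comparing the returned score with $2f$ therefore decides Set Cover. The other two ratios are at least $(n+m)^{-(1-\varepsilon)}$, so they are excluded as well. ∎

**Corollary 11.** *Fix $\alpha\in(0,1]$ and $c>0$. Unless P = NP, no polynomial-time algorithm for SSJR maximization has ratio $\alpha$, $m^{-1/(\log\log m)^c}$ or $n^{-1/(\log\log n)^c}$.*

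*Proof.* Each ratio is at least $(n+m)^{-1/2}$ once $n$ and $m$ are both large enough. The preceding reduction has $n,m\ge L$, so with $\varepsilon=1/2$ it decides every Set Cover instance for which $L$ exceeds a constant. The remaining instances have bounded size and can be solved directly. ∎

## B Supplementary material to Section 4

**Lemma 13.** *Given an interval representation, number the candidates so that $\ell_1\le\dots\le\ell_m$. If $x\le c\le y$ and $c$ is undominated, then $N_x\cap N_y\subseteq N_c$.*

*Proof.* Suppose that $v$ approves $x$ and $y$ but not $c$. Since $r_v\ge\ell_y\ge\ell_c$, the interval $J_v$ can miss $J_c$ only by lying to its right. Hence $r_c<\ell_v\le r_x$. Together with $\ell_x\le\ell_c$, this gives $J_c\subseteq J_x$, and so $N_c\subseteq N_x$. Voter $v$ makes the inclusion strict, a contradiction. ∎

**Theorem 14.** *Given an interval representation, SJR and SSJR maximization can each be solved with $O(m^3n)$ operations. In particular, both are solvable in polynomial time on the CI and VI domains.*

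*Proof.* Let $s$ be either score, and read "covers" accordingly. Any committee member can be replaced by an undominated candidate whose supporters include its own, without lowering $s$. As $s$ is monotone, it suffices to find a best set of at most $k$ undominated candidates and fill any remaining seats arbitrarily.

Number the candidates as in Lemma 13, and add two end markers $0$ and $m+1$ with no supporters. For $0\le a<b\le m+1$, let $g(a,b)$ count the cohesive candidates $d$ with $a<d\le b$ that are covered by $\{a,b\}$. We claim that every set $W=\{c_1<\dots<c_h\}$ of undominated candidates satisfies
$$s(W)=\sum_{i=0}^{h}g(c_i,c_{i+1}),\qquad\text{where } c_0=0,\ c_{h+1}=m+1. \tag{1}$$

Each cohesive $d$ satisfies $a<d\le b$ for exactly one pair $(a,b)=(c_i,c_{i+1})$. For each $w\in W$ there are two cases.

- If $w\le a$, then $a\in W$, and Lemma 13 gives $N_w\cap N_d\subseteq N_a$.
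- If $w\ge b$, then $b\in W$, and Lemma 13 gives $N_w\cap N_d\subseteq N_b$.

So if $W$ covers $d$, in either sense, then $\{a,b\}$ covers $d$ in the same sense. The converse holds because $N_d\ne\emptyset$ and the markers have no supporters. This proves (1).

Let $V$ consist of the undominated candidates and the two markers. By (1), we need a heaviest increasing path in $V$ from $0$ to $m+1$ with at most $k+1$ steps, where a step from $a$ to $b$ has weight $g(a,b)$. Let $M(b,j)$ be the largest weight of an increasing path from $0$ to $b$ with at most $j$ steps. Then $M(0,j)=0$ for all $j$, and for $b>0$ we have $M(b,0)=-\infty$ and
$$M(b,j)=\max_{a\in V,\ a<b}\big(M(a,j-1)+g(a,b)\big)\qquad(j\ge1).$$
The optimum is $M(m+1,k+1)$, and tracing back the maximizing choices gives an optimal set. Finding $V$ takes $O(m^2n)$ operations, computing the weights takes $O(m^3n)$, and filling the table takes $O(km^2)$.

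Finally, on the CI and VI domains an interval representation can be found in polynomial time, as described in Section 4. ∎
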